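# Reliable Calibration Errors: Existence and Impossibility for Classification and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration error used to judge recalibration should vanish exactly for calibrated models, be estimable without distributional assumptions, and report the true improvement achieved by a recalibration map. Proper calibration errors, their upper bounds and kernel calibration errors each have two of these properties. We determine when all three can hold. For any continuous strictly proper score on a compact outcome space, such an error exists if and only if compositions of the recalibration maps and their inverses cannot overfit an already calibrated model. For temperature scaling we give an explicit error with estimation rate $O(n^{-1/2})$, uniformly in the number of classes. The same formula covers matrix scaling and quantile recalibration in regression. In contrast, with three or more classes, no estimable error that vanishes exactly for calibrated models can even order all ensemble temperature scalings correctly. We also show that the Brier upper bound of Gruber and Buettner is pointwise optimal for their purpose.

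## 1 Introduction

Probabilistic classifiers and regression models are routinely recalibrated before their predictions are used in decisions. A practitioner with a finite test set then has two questions: is the model calibrated, and how much did recalibration help?

Gruber and Buettner [13] showed that common estimators answer the second question badly. They proposed proper calibration errors, whose change under an injective map equals the change of a proper score and is therefore easy to estimate. The error itself cannot be estimated in general, so they replaced it by an upper bound. This gives up the first question, since the bound is typically positive for calibrated models. The kernel calibration error [24] answers the first question, but its change is not the change of the score.

This leaves open whether a single estimable quantity can answer both questions. We allow any functional of the joint law of prediction and outcome, and find that the answer depends on the recalibration method.

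Our **contributions** are as follows. We...

- ... prove a rigidity theorem for three or more classes. An estimable error that orders ensemble temperature scalings correctly must be monotone in the Brier score among models that rank the classes equally well. It therefore cannot identify calibration (Theorem 3.2). Optimality of the upper bound in [13] follows (Corollary 3.4).
- ... characterize the recalibration families that admit an error with all three properties. For groups of maps, getting the sign of every improvement right is as demanding as getting its value right (Theorem 4.2).
- ... construct such an error for temperature scaling, matrix scaling and quantile recalibration, with a plug-in estimator of parametric rate (Theorem 4.3 and Proposition 4.4).

## 2 Related Work

We introduce our notation together with the earlier work that uses it.

### 2.1 Calibration errors

Let $\mathcal Y$ be a compact metric space of diameter at most one. Let $\overline{\mathcal P}$ be the set of distributions on $\mathcal Y$, with the Wasserstein-1 metric $\rho$. Predictions lie in a nonempty Borel set $\mathcal P\subseteq\overline{\mathcal P}$. For classification with $K$ classes, $\mathcal P$ is the open simplex.

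We identify a **model** $f$ with the law $\mu$ of $(P,Y)$, where $P=f(X)$. It is **calibrated** if $\mathbb P_{Y\mid P}=P$ almost surely. We write $\mu_n$ for the empirical law of $n$ independent draws, and $h\mu$ for the law of $(h(P),Y)$.

To express that a model is far from calibrated, we use a version of the **smooth calibration error** [15, 6, 25]:
$$\kappa(\mu)=\sup_v\ \mathbb E\Big[v(P,Y)-\int v(P,y)\,P(\mathrm dy)\Big]\in[0,1].$$
Here $v$ is 1-Lipschitz for the sum metric on $\overline{\mathcal P}\times\mathcal Y$. The **kernel calibration error** (KCE) [24, 25] uses the unit ball of a kernel space instead.

Errors that can be tested and also bound the regret of decision makers are studied in [22, 1]. That work concerns the value of an error, whereas we ask about its change under recalibration.

### 2.2 Recalibration

A **recalibration family** $\mathcal H$ is a set of injective maps $\mathcal P\to\mathcal P$ containing the identity. With $u$ the uniform distribution, we consider:

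- **Temperature scaling** (TS) [14]: $T_t(p)_j\propto p_j^t$ for $t>0$.
- **Label smoothing**: $\Lambda_\lambda(p)=u+\lambda(p-u)$ for $0<\lambda\le1$.
- **Ensemble temperature scaling** (ETS) [27]: nonconstant convex combinations of $T_t(p)$, $p$ and $u$. These include all maps $\Lambda_\lambda\circ T_t$.
- **DIAG** [20]: $p\mapsto\operatorname{softmax}(\varphi(\log p_1),\dots,\varphi(\log p_K))$ for continuous, strictly increasing $\varphi$.
- **Matrix scaling** [14]: here, invertible affine maps of the log-odds $(\log(p_j/p_K))_{j<K}$. Its translations are the **class reweightings**.
- **Quantile recalibration** [16] on $\mathcal Y=[0,1]$: a predicted distribution function $F$ becomes $\varphi\circ F$, for an increasing homeomorphism $\varphi$ of $[0,1]$.

### 2.3 Proper scores

Throughout, $S\colon\overline{\mathcal P}\times\mathcal Y\to\mathbb R$ is a continuous, strictly proper score. Thus $d_S(p,q)=\mathbb E_{Y\sim q}[S(p,Y)-S(q,Y)]$ is positive for $p\ne q$. Put $L(\mu)=\mathbb E\,S(P,Y)$.

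The **proper calibration error** is $\mathrm{CE}_S(\mu)=\mathbb E\,d_S(P,\mathbb P_{Y\mid P})$. Proposition 4.5 of [13] gives, for injective $h$,
$$\mathrm{CE}_S(\mu)-\mathrm{CE}_S(h\mu)=L(\mu)-L(h\mu).\tag{1}$$
For the Brier score $S(p,y)=\|p-e_y\|^2$ we write $L=\mathrm{BS}$. The upper bound on $\mathrm{CE}_S$ proposed in [13] is then $\mathrm{BS}$ itself. Estimators of $\mathrm{CE}_S$ are developed in [19, 4], and score differences are used to benchmark recalibration methods in [5].

The closest earlier quantity is the **post-processing gain** $\sup_{h\in\mathcal H}[L(\mu)-L(h\mu)]$ [7, 11, 3]. For binary outcomes and monotone maps it is the isotonic miscalibration term of Dimitriadis, Gneiting and Jordan [10], which is the prototype of what we seek. Its class-wise extension [21] measures a weaker notion of calibration. The gain of TS is zero for many miscalibrated models.

For binary outcomes, Gopalan et al. [12] characterize by a VC dimension when the gain, maximized over proper losses, can be estimated. Their result concerns one given functional. Our existence and impossibility results range over all functionals.

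## 3 Theoretical analysis of estimable calibration errors

We state the desired properties and show that they conflict for two of the three recalibration methods evaluated in [13]. All proofs are in Appendix B.

**Definition 3.1.** A real functional $C$ of models is

- **faithful** if $C\ge0$, $C$ vanishes on calibrated models, and $\inf\{C(\mu):\kappa(\mu)\ge\varepsilon\}>0$ for all $\varepsilon>0$;
- **estimable** if there are estimators $\hat C_m$, based on $m$ draws, with $\alpha_m:=\sup_\mu\mathbb E|\hat C_m-C(\mu)|\to0$;
- **exact** for $\mathcal H$ if $C(\mu)-C(h\mu)=L(\mu)-L(h\mu)$ for all $\mu$ and $h\in\mathcal H$;
- **order-consistent** for $\mathcal H$ if $L(h'\mu)<L(h\mu)$ implies $C(h'\mu)\le C(h\mu)$, for all $\mu$ and $h,h'\in\mathcal H$.

A faithful, estimable and exact $C$ is a **reliable calibration error** for $\mathcal H$.

By (1), an exact error reports the true improvement in proper calibration error. Order-consistency is much weaker. It only forbids a strict preference for the worse of two recalibrations.

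Let $\pi(p)$ be the ranking of the classes by $p$, with ties allowed. The **ranking profile** of a model is the law of $(\pi(P),Y)$. A model **has a density** if $P$ has a Lebesgue density on the simplex.

**Theorem 3.2.** *Let $K\ge3$ and let $S$ be the Brier score. Let $C$ be estimable, and order-consistent for ETS or for DIAG. If $\mu$ and $\nu$ have densities and the same ranking profile, then*
$$\mathrm{BS}(\nu)<\mathrm{BS}(\mu)\implies C(\nu)\le C(\mu).$$

The hypothesis compares only recalibrations of one model, which all have the same sharpness. The conclusion compares models of different sharpness. So $C$ is forced to confuse sharpness with calibration.

**Corollary 3.3.** *Suppose also that $C\ge0$ and that $C$ vanishes on calibrated models. Then, for every $\varepsilon>0$, there is a model $\nu$ with*
$$C(\nu)=0\qquad\text{and}\qquad\mathrm{CE}_S(\nu)\ge1-\frac1K\sum_{j=1}^K\frac1j-\varepsilon .$$

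For 1000 classes, the error that goes undetected exceeds $0.99$. If we give up faithfulness, we can identify the smallest remaining errors.

**Corollary 3.4.** *Let $K\ge3$. Let $C\ge0$ be estimable, and exact for TS and label smoothing. Let $\mu$ have a density.*

1. *For any score $S$ as in Section 2.3,*
$$C(\mu)\ge\mathbb E\Big[S(P,Y)-\inf_{q:\,\pi(q)=\pi(P)}S(q,Y)\Big].$$
*The right side is positive when $\mu$ is calibrated. For the Brier score it equals $\mathrm{BS}(\mu)-1+\mathbb E[1/r]$, where $r$ is the rank of the true class.*
2. *If $S$ is the Brier score and $C$ is also exact for class reweightings, then $C(\mu)\ge\mathrm{BS}(\mu)$.*

Each lower bound satisfies the corresponding hypotheses itself. In particular, on models with a density, the upper bound of [13] is the smallest nonnegative estimable functional that is exact for all injective maps.

## 4 Reliable calibration errors

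We now determine which families avoid this obstruction.

For tuples $\mathbf p,\mathbf q\in\mathcal P^n$, a **step** applies one map of $\mathcal H$ to all entries, or undoes such an application. Write $\mathbf p\sim\mathbf q$ if finitely many steps lead from $\mathbf p$ to $\mathbf q$. For a sample $(P_i,Y_i)_{i\le n}$ and $\delta\ge0$, put
$$D_n(\delta)=\sup\Big\{\frac1n\sum_i\rho(P_i,q_i)\ :\ \mathbf q\sim\mathbf P,\ \ \frac1n\sum_i\big[S(q_i,Y_i)-S(P_i,Y_i)\big]\le\delta\Big\}.$$

**Definition 4.1.** The family $\mathcal H$ is **stable** if
$$D(\delta):=\limsup_{n\to\infty}\ \sup_{\mu\text{ calibrated}}\mathbb E\,D_n(\delta)\longrightarrow0\qquad\text{as }\delta\downarrow0 .$$

Thus, on a large sample from a calibrated model, any chain of recalibrations that fits about as well as the model must leave its predictions almost unchanged.

**Theorem 4.2.** *A reliable calibration error for $\mathcal H$ exists if and only if $\mathcal H$ is stable. If $\mathcal H$ is a group, both statements are equivalent to the existence of a faithful, estimable and order-consistent error.*

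Stability refers only to calibrated models, yet the resulting error is estimable uniformly over all models. The general construction gives no rate, so we next give an explicit one.

Let $\phi$ map $\mathcal Y$ continuously into the unit ball of a separable Hilbert space. Assume that $p\mapsto\int\phi\,\mathrm dp$ is injective, and identify $p$ with its image. The **kernel score** is $S(p,y)=\|p-\phi(y)\|^2$. The choice $\phi(y)=e_y$ gives the Brier score. The choice $\phi(y)=\mathbf 1_{[y,1]}\in L^2[0,1]$ gives the continuous ranked probability score (CRPS).

With $\Phi$ the feature map of the kernel $\exp(-\|p-q\|^2/2)$, let
$$\mathrm{KCE}(\mu)=\big\|\mathbb E[(\phi(Y)-P)\otimes\Phi(P)]\big\|.$$
For a group $G$ of recalibration maps, define
$$C_G(\mu)=\sup_{h\in G}\Big[L(\mu)-L(h\mu)+\mathrm{KCE}(h\mu)^2\Big].\tag{2}$$
This adds the miscalibration that $h$ removes to the miscalibration that the kernel still detects afterwards.

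Let $N_G(\varepsilon)$ be the supremum, over $n$ and $\mathbf p\in\mathcal P^n$, of the $\varepsilon$-covering number of $G$ for the distance $\big(\frac1n\sum_i\|h(p_i)-h'(p_i)\|^2\big)^{1/2}$. Put $J_G=\int_0^2\sqrt{\log(2N_G(\varepsilon))}\,\mathrm d\varepsilon$. Below, $c$ denotes absolute constants.

**Theorem 4.3.** *For a kernel score, $C_G$ is faithful and exact for $G$. Moreover,*
$$\max\Big\{\mathrm{KCE}(\mu)^2,\ \sup_{h\in G}[L(\mu)-L(h\mu)]\Big\}\le C_G(\mu)\le\mathrm{CE}_S(\mu)$$
*and*
$$\sup_\mu\mathbb E\,|C_G(\mu_n)-C_G(\mu)|\le cJ_G/\sqrt n .$$

**Proposition 4.4.** *The error $C_G$ is reliable in each of the following settings.*

| Group $G$ | Score | Estimation error |
|---|---|---|
| Temperature scaling, any $K$ | Brier | $c/\sqrt n$ |
| Matrix scaling | Brier | $cK\sqrt{\log K/n}$ |
| Quantile recalibration | CRPS | $c/\sqrt n$ |
| Increasing homeomorphisms of $(0,1)$, $K=2$ | Brier | $c/\sqrt n$ |

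*In the last row, $C_G$ is also exact for ETS and DIAG.*

For the Brier score, ETS and DIAG therefore admit a reliable error exactly when $K=2$. The order $n^{-1/2}$ is optimal, since estimating an exact error also estimates the mean $L(\mu)-L(h\mu)$.

Finally, the impossibility for ETS does not survive a fixed tolerance.

**Proposition 4.5.** *For every $K$, $S$ and $\gamma>0$, there is a faithful and estimable $C$ such that*
$$\big|C(\mu)-C(h\mu)-L(\mu)+L(h\mu)\big|\le\gamma$$
*for all $\mu$ and all ETS maps $h$.*

## 5 Conclusion

A single estimable quantity can both identify calibration and measure its improvement precisely when the recalibration family is stable. Temperature scaling is stable for any number of classes. Adding label smoothing destroys stability as soon as there are three classes.

Our assumptions exclude unbounded scores such as the log score, and Theorem 3.2 is proved only for the Brier score. The rate for TS does not depend on $K$, but the lower bound in the definition of faithfulness may. We have not evaluated (2) empirically.

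## References

[1] K. Bairaktari, L. Hu, H. L. Nguyen, J. Ullman. Testable and actionable calibration for full swap regret. arXiv:2605.17749, 2026.

[2] R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.

[3] E. Berta, D. Holzmüller, M. I. Jordan, F. Bach. Rethinking early stopping: Refine, then calibrate. arXiv:2501.19195, 2025.

[4] E. Berta et al. V-ECE: Estimating general expected calibration errors. arXiv:2602.24230, 2026.

[5] E. Berta et al. CalArena: A large-scale post-hoc calibration benchmark. arXiv:2605.30188, 2026.

[6] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.

[7] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. When does optimizing a proper loss yield calibration? *NeurIPS*, 2023.

[8] A. Christmann, I. Steinwart. Universal kernels on non-standard input spaces. *NeurIPS*, 2010.

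[9] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2020.

[10] T. Dimitriadis, T. Gneiting, A. I. Jordan. Stable reliability diagrams for probabilistic classifiers. *PNAS*, 2021.

[11] L. Ferrer, D. Ramos. Evaluating posterior probabilities: Decision theory, proper scoring rules, and calibration. Preprint, 2024.

[12] P. Gopalan, K. Stavropoulos, K. Talwar, P. Tankala. Efficient calibration for decision making. arXiv:2511.13699, 2025.

[13] S. G. Gruber, F. Buettner. Better uncertainty calibration via proper scores for classification and beyond. *NeurIPS*, 2022.

[14] C. Guo, G. Pleiss, Y. Sun, K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

[15] S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 2008.

[16] V. Kuleshov, N. Fenner, S. Ermon. Accurate uncertainties for deep learning using calibrated regression. *ICML*, 2018.

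[17] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[19] T. Popordanoska et al. Consistent and asymptotically unbiased estimation of proper calibration errors. *AISTATS*, 2024.

[20] A. Rahimi et al. Intra order-preserving functions for calibration of multi-class neural networks. *NeurIPS*, 2020.

[21] J. Resin. Calibration in context: A case study with score decompositions. arXiv:2611.37445, 2026.

[22] R. Rossellini et al. Can a calibration metric be both testable and actionable? *COLT*, 2025.

[23] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[24] D. Widmann, F. Lindsten, D. Zachariah. Calibration tests in multi-class classification: A unifying framework. *NeurIPS*, 2019.

[25] D. Widmann, F. Lindsten, D. Zachariah. Calibration tests beyond classification. *ICLR*, 2021.

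[26] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

[27] J. Zhang, B. Kailkhura, T. Y.-J. Han. Mix-n-Match: Ensemble and compositional methods for uncertainty calibration in deep learning. *ICML*, 2020.

## A Notation

We write $[\mathbf p,\mathbf y]=\frac1n\sum_i\delta_{(p_i,y_i)}$.

Families of maps are parametrized in a jointly Borel way by a standard Borel space. Functionals and estimators are universally measurable. The relation $\sim$ is then analytic, so the suprema and infima below are universally measurable.

The integrands defining $\kappa$ are bounded by one and 3-Lipschitz. Hence $\kappa$ is convex and weakly continuous on laws on $\overline{\mathcal P}\times\mathcal Y$. It vanishes exactly on calibrated laws. The integrands form a totally bounded set in the supremum norm, so
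$$\sup_{\mu\text{ calibrated}}\mathbb E\,\kappa(\mu_n)\to0.\tag{3}$$

## B Proofs

### B.1 Helpers

The following lemma is a form of the resampling argument used in distribution-free lower bounds, as in [2].

**Lemma B.1.** *Let $C$ be estimable.*

1. *If $\mathrm{TV}(\mu,\nu)\le1/(2m)$, then $|C(\mu)-C(\nu)|\le4\alpha_m$.*
2. *Let $\nu=\sum_ia_i\nu_i$ be a mixture of independent random models, with fixed weights satisfying $m^2\sum_ia_i^2\le1$. Then $\mathbb E|C(\nu)-C(\mathbb E\nu)|\le4\alpha_m$.*

*In particular, $C(\mu_n)\to C(\mu)$ in probability.*

*Proof.* For part 1, couple samples of size $m$ so that they agree with probability at least $1/2$. Apply the triangle inequality on that event.

For part 2, draw indices $I_1,\dots,I_m$ independently with probabilities $a_i$, and then draw $Z_k\sim\nu_{I_k}$. Given $\nu$, this is an independent sample from $\nu$. The event $A$ that the indices are distinct is independent of $\nu$ and has probability at least $1/2$. On $A$, the law of the sample does not change if each $\nu_i$ is replaced by $\mathbb E\nu_i$. Hence
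$$\mathbb P(A)\,\mathbb E|C(\nu)-C(\mathbb E\nu)|\le\mathbb E|\hat C_m-C(\nu)|+\mathbb E\big[|\hat C_m-C(\mathbb E\nu)|\mathbf 1_A\big]\le2\alpha_m.\qquad\square$$

### B.2 Theorem 3.2

We connect samples of the two models by a path along which the Brier score decreases, and show that $C$ cannot increase along it. Lifting maps to tuples and checking a rank condition is familiar from universal interpolation [9]. The additional difficulty here is that every move must lower the score.

Fix $n$ labels $\mathbf y$ and $n$ strict rankings. The prediction tuples $x=(x_{ij})$ with these rankings form an open convex set $\Omega$ in an affine space of dimension $d=n(K-1)$. Maps act on each of the $n$ predictions. Let $e$ be the tuple of one-hot labels, and let $u$ also denote the tuple of uniform predictions. Write
$$L(x)=\|x-e\|^2/n,\qquad C(x)=C([x,\mathbf y]),\qquad\xi_{ij}=Kx_{ij}-1 .$$

Call $\xi_{ij}$ **isolated** if it is nonzero and differs from all other $\xi_{i'j'}$. Call $x$ **good** if every $i$ has at least $K-1$ isolated coordinates. The good set is open.

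If $x$ is not good, then some prediction has two coordinates $\xi_{ij}$, $\xi_{il}$ that each equal zero or a coordinate of another prediction. For $K\ge3$ these two equations are independent. So the tuples that are not good lie in finitely many affine subspaces of codimension two. This is where we use $K\ge3$.

**Regarding the available directions.** For $\lambda<1$ close to one and small $a,b$, put
$$F_\lambda(x;a,b)=\Lambda_{\lambda\exp a}\,T_{\exp b}\,\Lambda_\lambda^{-1}x .$$
We have $F_\lambda(x;0,0)=x$. For fixed $x$ and $\lambda$, all these tuples are ETS images of $\Lambda_\lambda^{-1}x$, so order-consistency for ETS applies to any two of them. At $a=b=0$,
$$\partial_aF_\lambda=x-u,\qquad\partial_bF_\lambda=V_\lambda(x):=\lambda V(\Lambda_\lambda^{-1}x),$$
where $V(p)_j=p_j(\log p_j-\sum_lp_l\log p_l)$.

We claim that, at a good $x$, the vectors $V_\lambda(x)$ span the tangent space. Let $(c_{ij})$ be orthogonal to all of them, with $\sum_jc_{ij}=0$ for each $i$. With $\tau=1/\lambda$, orthogonality reads
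$$\sum_{i,j}\Big(c_{ij}-\frac\tau K\sum_lc_{il}\xi_{il}\Big)(1+\tau\xi_{ij})\log(1+\tau\xi_{ij})=0$$
on an interval of $\tau$.

Group the terms as $\sum_{\zeta\ne0}A_\zeta(\tau)\log(1+\tau\zeta)$, with polynomials $A_\zeta$. Analytic continuation once around $-1/\zeta$ adds $2\pi\mathrm iA_\zeta$, so every $A_\zeta$ vanishes. For an isolated $\zeta=\xi_{ij}$ we have $A_\zeta(0)=c_{ij}$. Thus $K-1$ entries in each row vanish, and the zero row sum gives the last one. This proves the claim.

**Regarding local monotonicity.** Let $g(x)=\mathrm dL_x(x-u)=\frac2n\langle x-e,x-u\rangle$. Its zero set $\Sigma$ is a sphere. We show that each good $x^*$ has a neighbourhood in which
$$x,x'\notin\Sigma\ \text{ and }\ L(x')<L(x)\implies C(x')\le C(x).\tag{4}$$

*ETS, with $x^*\notin\Sigma$.* Choose $\lambda_1,\dots,\lambda_{d-1}$ so that $x^*-u$ and the $V_{\lambda_k}(x^*)$ form a basis. Since $g(x^*)\ne0$, the implicit function theorem gives smooth functions $a_k(x,b,\varepsilon)$, vanishing at $b=\varepsilon=0$, such that the move
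$$x\mapsto F_{\lambda_k}(x;a_k(x,b,\varepsilon),b)$$
lowers $L$ by exactly $\varepsilon$.

Let $\Psi(x;b_1,\dots,b_{d-1},\varepsilon)$ be the composition of these $d-1$ moves, all with the same $\varepsilon$. At $(x^*;0)$,
$$\partial_{b_k}\Psi\in V_{\lambda_k}(x^*)+\mathbb R(x^*-u),\qquad\partial_\varepsilon\Psi=-\frac{d-1}{g(x^*)}(x^*-u).$$
These vectors form a basis. By the inverse function theorem, any $x,x'$ near $x^*$ satisfy $x'=\Psi(x;b,\varepsilon)$ for some small $(b,\varepsilon)$. If $L(x')<L(x)$, then $\varepsilon>0$. Every move then lowers $L$, so none raises $C$. This proves (4).

Consequently, $C$ is nonincreasing along any continuous path of good tuples outside $\Sigma$ on which $L$ strictly decreases.

*ETS, with $x^*\in\Sigma$.* Since $\mathrm dL_{x^*}\ne0$, some $\lambda$ has $\mathrm dL_{x^*}(V_\lambda(x^*))\ne0$. At the origin of the surface $(a,b)\mapsto F_\lambda(x^*;a,b)$ we have
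$$\partial_aL=0,\qquad\partial_bL\ne0,\qquad\partial_ag=\tfrac2n\|x^*-u\|^2>0 .$$
So $(L,g)$ are local coordinates on this surface. They also extend to coordinates on a box of good tuples around $x^*$.

Let $x,x'$ be as in (4) and close enough to $x^*$. Choose points $z,z'$ of the surface, inside the box, with
$$g(z)=g(x),\qquad g(z')=g(x'),\qquad L(x)>L(z)>L(z')>L(x').$$
The coordinate segments from $x$ to $z$ and from $z'$ to $x'$ avoid $\Sigma$ and strictly lower $L$. Order-consistency applies directly to $z$ and $z'$. Hence $C(x)\ge C(z)\ge C(z')\ge C(x')$.

*DIAG.* For each $i$, select $K-1$ coordinates that are isolated at $x^*$, and let $j_i$ be the remaining index. For $x,x'$ near $x^*$, prescribe
$$\varphi(\log x_{ij})=\log x'_{ij}+\log(x_{ij_i}/x'_{ij_i})$$
at the selected coordinates. Let $\varphi$ be the identity outside small disjoint intervals around them that avoid the remaining coordinates. A small smooth perturbation of the identity meets these conditions and is strictly increasing. It maps $x$ to $x'$, which gives (4).

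In both cases we conclude that
$$C(\text{end})\le C(\text{start})\tag{5}$$
for every piecewise linear path of good tuples that strictly lowers $L$ and has its endpoints outside $\Sigma$. Indeed, such a path meets the sphere $\Sigma$ only finitely often, and (4) applies around each of its points.

**Regarding the path.** Draw a ranking and a label $Y$ from the common profile. Given these, draw $P$ and $P'$ independently from the conditional laws under $\mu$ and $\nu$. The function
$$\ell(\tau)=\mathbb E\|(1-\tau)P+\tau P'-e_Y\|^2$$
is quadratic, so $\ell'(1/2)=\mathrm{BS}(\nu)-\mathrm{BS}(\mu)<0$. Fix an integer $W$ with $\ell'<0$ on $I=[\frac12-\frac1{2W},\frac12+\frac1{2W}]$.

Since $\ell$ need not decrease on all of $[0,1]$, we stagger the starting times. For an integer $M>W$, let $U$ be independent and uniform on $\{1,\dots,M\}$. For $s\in[W,M]$, put
$$P_s=(1-\tau_s)P+\tau_sP',\qquad\tau_s=\min\{1,\max\{0,(s-U)/W\}\}.$$
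Let $\mu^s$ be the law of $(P_s,Y)$. At noninteger $s$, exactly $W$ values of $U$ are in motion, and their values of $\tau_s$ have a mean $\bar\tau\in I$. As $\ell'$ is affine,
$$\frac{\mathrm d}{\mathrm ds}\mathrm{BS}(\mu^s)=\frac{\ell'(\bar\tau)}M\le\frac{\max_I\ell'}M<0 .$$

Take $n$ independent copies, and let $x(s)$ be the tuple of their predictions. This path is piecewise linear and stays in one set $\Omega$. Its score is piecewise quadratic, with finitely many coefficients that obey the law of large numbers. So the score strictly decreases with probability tending to one.

Now condition on the rankings, labels and starting times. The pair $(\mathbf P,\mathbf P')$ has a density in dimension $2d$. On each unit interval of $s$, the map $(s,\mathbf P,\mathbf P')\mapsto x(s)$ is a submersion. The preimage of a subspace of codimension two therefore has dimension $2d-1$, and projects to a null set of pairs. Hence the whole path is almost surely good. Its endpoints have densities, so they almost surely avoid $\Sigma$.

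By (5) and Lemma B.1, letting $n\to\infty$ gives $C(\mu^M)\le C(\mu^W)$. The laws $\mu^W$ and $\mu^M$ are within total variation $W/M$ of $\mu$ and $\nu$, respectively. Letting $M\to\infty$ and using Lemma B.1 again gives $C(\nu)\le C(\mu)$. $\square$

### B.3 Corollary 3.3

Suppose $p$ has distinct coordinates and $y$ has rank $r$. Then
$$\|p-e_y\|^2\ge(1-p_y)^2+(r-1)p_y^2\ge1-1/r .$$
Equality is impossible in the open simplex with distinct coordinates. It is approached as $p$ tends to the uniform distribution on its top $r$ classes.

Take a calibrated $\mu$ with a density so close to $u$ that $\mathbb E[1/r]\le\frac1K\sum_j\frac1j+\varepsilon$. For each ranking and label, choose a small ball of predictions with that ranking, near the limit just described. Choose the balls disjoint.

Replacing $P$ by a uniform draw from the corresponding ball gives a model $\nu$ with the same profile and $\mathrm{BS}(\nu)<\mathrm{BS}(\mu)$. Theorem 3.2 gives $C(\nu)=0$. Under $\nu$ the prediction determines the label, so $\mathrm{CE}_S(\nu)=\mathrm{BS}(\nu)\ge1-\mathbb E[1/r]$. $\square$

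### B.4 Corollary 3.4

The functional $R=L-C$ is estimable and invariant under all $\Lambda_\lambda\circ T_t$. These are the only ETS maps used in B.2, so Theorem 3.2 applies to both $R$ and $-R$. Thus $R$ agrees on any two models with densities, the same profile and different Brier scores. Comparison with a third model removes the last condition.

**Regarding part 1.** We have $R(\mu)=R(\nu)\le L(\nu)$ for every $\nu$ with a density and the profile of $\mu$. Taking the infimum over $\nu$ gives the bound. Its Brier value was computed in B.3.

For positivity, take $q\ne p$ with the same ranking. Strict propriety gives a label $y$ with $S(q,y)<S(p,y)$. Under calibration, this label has conditional probability $p_y>0$.

**Regarding part 2.** Reweight class $j$ by $M^{-j}$. This preserves $R$ and the existence of a density. As $M\to\infty$, the probability of the ranking $p_1>\dots>p_K$ tends to one. On the complementary event, replace the prediction by a uniform draw with that ranking.

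By Lemma B.1, the replacement changes $R$ by $o(1)$. The new profile depends only on the law of $Y$, and hence so does $R(\mu)$. Models with a density and this label law can have arbitrarily small Brier score, so $R(\mu)\le0$. $\square$

### B.5 Theorem 4.2

Exactness implies order-consistency. It remains to construct a reliable error from stability, and to derive stability from either kind of error.

**Regarding existence.** For $\beta\in[0,1]$, the functional $\psi_\beta=L-\beta\kappa$ is concave. Define
$$m_\beta(\mathbf p,\mathbf y)=\inf_{\mathbf q\sim\mathbf p}\psi_\beta([\mathbf q,\mathbf y]),\qquad r_{n,\beta}(\mu)=\mathbb E\,m_\beta(\mathbf P,\mathbf Y),$$
where the sample has size $n$. These functionals have four properties.

1. They are invariant under $\mathcal H$, because $h(\mathbf p)\sim\mathbf p$.
2. They satisfy $r_{n,\beta}\le\psi_\beta$, by taking $\mathbf q=\mathbf P$ and using Jensen's inequality.
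3. They are nondecreasing in $n$. Indeed, an empirical law is the average of its leave-one-out laws, $\psi_\beta$ is concave, and $\sim$ passes to subtuples.
4. They are 1-Lipschitz in $\beta$. Each is estimable, by averaging the bounded function $m_\beta$ over disjoint blocks.

We correct them by their worst bias on calibrated models,
$$b_{n,\beta}=\sup_{\mu\text{ calibrated}}\big[L(\mu)-r_{n,\beta}(\mu)\big]\ge0 .$$
These numbers decrease in $n$ to a limit $b_\beta$. The convergence is uniform in $\beta$, by the Lipschitz property. Put
$$R=\inf_{n\ge1,\ \beta\in[0,1]}(r_{n,\beta}+b_{n,\beta}),\qquad C=L-R .$$
By property 1, $C$ is exact.

For estimability, let $R_N$ be the minimum restricted to $n\le N$ and $\beta\in\{0,\frac1N,\dots,1\}$. It is estimable, and properties 3 and 4 give
$$0\le R_N-R\le\frac2N+\sup_\beta(b_{N,\beta}-b_\beta)\to0 .$$
A uniform limit of estimable functionals is estimable, by letting $N$ grow slowly with the sample size.

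For faithfulness, let $\omega$ be a concave increasing modulus of continuity of $S$ in its first argument. We claim that
$$m_\beta(\mathbf P,\mathbf Y)\ge L(\mu_n)-\omega(D_n(0))-\beta\kappa(\mu_n)-3\beta D_n(\beta).\tag{6}$$
If $\mathbf q$ raises the empirical score by more than $\beta$, then $\psi_\beta([\mathbf q,\mathbf Y])\ge L(\mu_n)$. Otherwise $\kappa([\mathbf q,\mathbf Y])\le\kappa(\mu_n)+3D_n(\beta)$. Also, a $\mathbf q$ that lowers the score is within mean distance $D_n(0)$ of $\mathbf P$, so it gains at most $\omega(D_n(0))$. This proves (6).

Stability gives $D(0)=0$. Taking expectations in (6) and using (3), we obtain $b_\beta\le3\beta D(\beta)$. By property 2,
$$C(\mu)\ge\sup_{\beta\in[0,1]}\beta\big(\kappa(\mu)-3D(\beta)\big).$$
The right side is nonnegative, and it is bounded away from zero when $\kappa(\mu)\ge\varepsilon$. On calibrated models, $R\ge L$ by the definition of $b_{n,\beta}$, so $C=0$.

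**Regarding necessity.** Let $C$ be faithful and estimable. Suppose that $C$ is exact, or that $C$ is order-consistent and $\mathcal H$ is a group. Either assumption implies:

> **(W)** Let $\mathbf p\sim\mathbf q$, and fix weights $a_i$ and label distributions $\sigma_i$. If replacing $\mathbf p$ by $\mathbf q$ in $\sum_ia_i\,\delta_{p_i}\otimes\sigma_i$ strictly lowers $L$, then it does not raise $C$.

Suppose $\mathcal H$ is not stable. Then there are $\varepsilon>0$, $\delta_k\to0$, $n_k\to\infty$ and calibrated models under which $\mathbb P(D_{n_k}(\delta_k)>\varepsilon)\ge\varepsilon$.

Let $\mathcal W$ be a countable dense set of strictly positive continuous functions on $\overline{\mathcal P}$, containing the constant one. For $w\in\mathcal W$ and rational $s\in[0,1]$, form from the $k$th sample the model
$$\nu_k^{w,s}=\sum_i\frac{w(P_i)}{\sum_jw(P_j)}\ \delta_{P_i}\otimes\big((1-s)\delta_{Y_i}+sP_i\big).$$
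Its conditional mean given $\mathbf P$ is calibrated, and its weights are $O(1/n_k)$. By Lemma B.1, $C(\nu_k^{w,s})\to0$ in probability.

There are only countably many pairs $(w,s)$. We can therefore fix realizations with $D_{n_k}(\delta_k)>\varepsilon$ along which $C(\nu_k^{w,s})\to0$ for every pair. Choose tuples $\mathbf q$ that witness $D_{n_k}(\delta_k)>\varepsilon$. Along a subsequence, the empirical laws of $(P_i,q_i,Y_i)$ converge weakly to the law of some $(P,Q,Y)$, with
$$\mathbb E\,\rho(P,Q)\ge\varepsilon,\qquad\mathbb E[S(Q,Y)-S(P,Y)]\le0.\tag{7}$$
By faithfulness and continuity of $\kappa$, the pair $(P,Y)$ is calibrated.

Let $Y^s$ equal $Y$ with probability $1-s$, and be a fresh draw from $P$ otherwise. Write $\mathbb P_w$ and $\mathbb E_w$ for the law tilted by $w(P)$. We claim that
$$\mathbb E_w[S(Q,Y^s)-S(P,Y^s)]\le0\implies(Q,Y^s)\text{ is calibrated under }\mathbb P_w.\tag{8}$$
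Let $\tilde\nu_k$ be $\nu_k^{w,s}$ with the predictions $P_i$ replaced by $q_i$, keeping the weights and label distributions. In both models, mix the $i$th label distribution with $q_i$, giving $q_i$ the weight $\theta=1/(2m)$.

The limiting change of score between the modified models is at most $-\theta\,\mathbb E_wd_S(P,Q)<0$. So (W) applies to them for large $k$. Removing the modification by Lemma B.1 gives $\limsup_kC(\tilde\nu_k)\le8\alpha_m$. Since $m$ is arbitrary, $C(\tilde\nu_k)\to0$, and faithfulness proves (8).

Next, suppose that $\mathbb E_w[S(Q,Y)-S(P,Y)]<0$ for some $w\in\mathcal W$. Then (8) applies to $s=0$ and to a small $s>0$. So $(Q,Y)$ and $(Q,Y^s)$ have the same law under $\mathbb P_w$, and hence so does $(Q,Y^1)$. The pairs $(P,Y)$ and $(P,Y^1)$ also have the same law. Therefore
$$\mathbb E_w[S(Q,Y)-S(P,Y)]=\mathbb E_w\,d_S(Q,P)\ge0,$$
a contradiction.

By density of $\mathcal W$, it follows that $\mathbb E[S(Q,Y)-S(P,Y)\mid P]\ge0$. By (7), this conditional expectation is zero. Now (8) applies to $s=0$ and every $w$, which gives $\mathbb P_{Y\mid P,Q}=Q$. Hence
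$$0=\mathbb E[S(Q,Y)-S(P,Y)]=-\mathbb E\,d_S(P,Q).$$
Thus $P=Q$ almost surely, contradicting (7). $\square$

### B.6 Theorem 4.3

**Regarding exactness and the inequalities.** We have
$$L(\mu)-C_G(\mu)=\inf_{h\in G}\big[L(h\mu)-\mathrm{KCE}(h\mu)^2\big],\tag{9}$$
which is invariant because $G$ is a group. The lower bounds follow by taking $h=\mathrm{id}$, and by dropping the kernel term.

Since $\|\Phi\|=1$, conditioning on $P$ gives
$$\mathrm{KCE}(\mu)^2\le\mathbb E\big\|\mathbb E[\phi(Y)\mid P]-P\big\|^2=\mathrm{CE}_S(\mu).$$
Apply this to $h\mu$. By (1), every term in (2) is then at most $\mathrm{CE}_S(\mu)$.

**Regarding faithfulness.** The Gaussian kernel on a compact subset of a separable Hilbert space is universal [8], meaning that its kernel space is dense in the continuous functions. So KCE vanishes only on calibrated laws. It is weakly continuous, and therefore has a positive minimum on the compact set of laws on $\overline{\mathcal P}\times\mathcal Y$ with $\kappa\ge\varepsilon$. The inequalities above now give faithfulness.

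**Regarding estimation.** Let $F_h(p,y)=(\phi(y)-h(p))\otimes\Phi(h(p))$. Then $\|F_h\|\le2$, so
$$|C_G(\mu_n)-C_G(\mu)|\le2\sup_h|L(h\mu_n)-L(h\mu)|+4\sup_h\Big\|\int F_h\,\mathrm d(\mu_n-\mu)\Big\|.$$
The score is 4-Lipschitz in $h(p)$, and $F_h$ is 3-Lipschitz in $h(p)$. Symmetrize both suprema with independent random signs $\sigma_i$. For vectors $v_i$ in a Hilbert space, [18] gives
$$\mathbb P\Big(\big\|\textstyle\sum_i\sigma_iv_i\big\|\ge t\big(\sum_i\|v_i\|^2\big)^{1/2}\Big)\le2e^{-t^2/2}.$$
Given the sample, both processes thus have sub-Gaussian increments for the distance that defines $N_G$. Dudley's chaining bounds each expected supremum by $cJ_G/\sqrt n$. $\square$

### B.7 Proposition 4.4

**Regarding temperature scaling.** Let $s<t$ and $q=T_s(p)$. Then $T_t(p)$ reweights $q$ by the factors $q_j^{t/s-1}$, which increase with $q_j$. Chebyshev's association inequality gives $\langle q,T_t(p)\rangle\ge\|q\|^2$. Hence
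$$\|T_t(p)-T_s(p)\|^2\le\|T_t(p)\|^2-\|T_s(p)\|^2 .$$
So the squared distance between $T_s$ and $T_t$ on a tuple is at most $|v(t)-v(s)|$, where $v(t)=\frac1n\sum_i\|T_t(p_i)\|^2\in[0,1]$. It follows that $N_G(\varepsilon)\le1+\varepsilon^{-2}$ for every $K$.

**Regarding matrix scaling.** Put $r_{jl}(p)=p_j/(p_j+p_l)$. The identity $p_j-q_j=\sum_l(p_jq_l-q_jp_l)$ gives $|p_j-q_j|\le\sum_l|r_{jl}(p)-r_{jl}(q)|$. Therefore
$$\|p-q\|^2\le K\sum_{j,l}|r_{jl}(p)-r_{jl}(q)|^2 .$$
The functions $(p,j,l)\mapsto r_{jl}(h(p))$ are logistic transforms of members of a vector space of dimension at most $K^2$. They form a VC-subgraph class of index at most $K^2+2$. Its $L^2$ entropy is at most $cK^2\log(c/\varepsilon)$ under every probability measure [23, Section 2.6]. Hence $\log N_G(\varepsilon)\le cK^2\log(cK/\varepsilon)$.

**Regarding monotone maps.** Increasing functions with values in $[0,1]$ have $L^2$ entropy at most $c/\varepsilon$ under every probability measure [23, Theorem 2.7.5]. This settles the binary case. For quantile recalibration, apply it to the law of $F_I(U)$, where $I$ is a uniform index and $U$ is independent and uniform on $[0,1]$.

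For $K=2$, each ETS or DIAG map $h$ is continuous and strictly increasing. So there are $g_k,g'_k\in G$ with $g_k\to h$ and $g'_k\circ h\to\mathrm{id}$ pointwise. By dominated convergence, (9) has the same value at $\mu$ and at $h\mu$. $\square$

### B.8 Proposition 4.5

Repeat the construction in B.5 with
$$m_\beta(\mathbf p,\mathbf y)=\inf_{\mathbf q\sim\mathbf p}\big\{\psi_\beta([\mathbf q,\mathbf y])+\gamma\,\mathrm{dist}(\mathbf p,\mathbf q)\big\},$$
where $\mathrm{dist}$ is the least number of steps. Properties 2 to 4 still hold, since passing to subtuples does not increase $\mathrm{dist}$. Property 1 becomes $|r_{n,\beta}(h\mu)-r_{n,\beta}(\mu)|\le\gamma$, and this bound passes to $R$.

Because $\psi_\beta$ is bounded, only chains of at most some $M=M(\gamma,S)$ steps affect the infimum. It therefore suffices to verify stability for such chains.

Each chain is a partial map of the simplex, which we extend by the identity. The resulting maps $g$ form finitely many families definable in the real exponential field. This structure is o-minimal [26], so definable families of sets have finite VC dimension [17]. The coordinates of the maps $g$ thus form bounded VC-subgraph classes.

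By uniform continuity, the classes $S(g(p),y)$ and $\rho(g(p),p)$ then have $L^1$ covering numbers bounded uniformly over all probability measures. Their empirical means converge uniformly in $g$ and $\mu$.

For calibrated $\mu$, we have $L(g\mu)-L(\mu)=\mathbb E\,d_S(g(P),P)$. By compactness, for every $\varepsilon>0$ there is a constant $B_\varepsilon$ with $\rho\le\varepsilon+B_\varepsilon d_S$. Chains of at most $M$ steps therefore satisfy $D(\delta)\le\varepsilon+B_\varepsilon\delta$, which is the required stability. $\square$
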